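\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{continued}[1]
{\par\medskip\noindent\textbf{Example~\ref{#1}} (Continued)\textbf{.}\ \ignorespaces}
{\qed\par\medskip}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inn}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hinv}{h_{\rm inv}}
\newcommand{\intco}[1]{{\left[#1\right[}}
\newcommand{\intoo}[1]{{\left]#1\right[}}

\title[Invariance Feedback Entropy Beyond the Volume Bound]
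{Invariance Feedback Entropy Beyond the Volume Bound:
Equality Cases and a Devil's Staircase for Scalar Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how far the volume bound of Tomar, Rungger and Zamani on the
invariance feedback entropy of uncertain linear control systems can be
improved. The system matrix is invertible, and the target set and the smaller
disturbance set are compact with positive volume. We derive a lower bound from
the same data, which is strictly larger unless the volume bound is the
logarithm of an integer. For targets that are the closure of their interior
and a closed input range, we classify the systems that attain the volume
bound. In particular, the target must be the product of a box, which the
rescaled dynamics stretches by integer factors, and a convex body, which it
preserves. For scalar systems with interval sets and unconstrained input, the
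new bound is the exact entropy. We show that for every nonzero pole it is a
devil's staircase in the relative size of the disturbance: it is continuous,
unbounded, and locally constant off a set of Hausdorff dimension zero. Off
this set a periodic coder-controller is optimal, while for uncountably many
disturbance sizes no invariant cover is. For the integrator with relative
disturbance size at most $1/8$ we give the staircase explicitly.
\end{abstract}

\maketitle

\section{Introduction}

In this work we ask how many bits per time step a sensor has to send to a
controller in order to keep the uncertain linear system
\begin{equation}\label{e:sys}
\xi(t+1)\in A\xi(t)+B\nu(t)+W,\qquad \nu(t)\in U\subseteq\R^m,
\end{equation}
inside a set $Q\subseteq\R^n$. We assume throughout that $U\ne\emptyset$ and
\begin{equation}\label{e:ass}
\det A\neq0,\qquad Q\text{ and }W\text{ are compact},\qquad 0<\mu(W)<\mu(Q),
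\end{equation}
where $\mu$ is the Lebesgue measure, and we put
\begin{equation}\label{e:par}
a:=|\det A|^{1/n},\qquad
\rho:=\Big(\frac{\mu(W)}{\mu(Q)}\Big)^{1/n},\qquad
\lambda:=\Big(\frac{a}{1-\rho}\Big)^{n}.
\end{equation}

For deterministic systems, the critical data rate for invariance is described
by the entropies of \cite{NEMM,CK}. Tomar, Rungger and Zamani \cite{TRZ}
introduced the invariance feedback entropy $\hinv(Q)$ and proved that it is the
infimal data rate for uncertain systems. Building on a Brunn--Minkowski
argument of Nair, Fagnani, Zampieri and Evans \cite[Sec.~II]{NFZE}, they
obtained for \eqref{e:sys} the \emph{volume bound}
\begin{equation}\label{e:vol}
\hinv(Q)\ge\log_2\lambda,
\end{equation}
together with the lower bound $\log_2\lceil\lambda\rceil$ for static
coder-controllers \cite[Thms.~7 and~8]{TRZ}. For scalar systems with interval
sets and unconstrained input they attained the static bound
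\cite[Thm.~9]{TRZ}, so that \eqref{e:vol} is tight for such systems if
$\lambda\in\N$. This leaves two questions. For which systems is \eqref{e:vol}
tight? And what is the entropy of a scalar system if $\lambda$ is not an
integer?

Subsequent work provides upper bounds, by composition \cite{TZ} and by finite
abstractions \cite{TKZ}. Zhong, Huang and Zou \cite{ZHZ} bound $\hinv(Q)$ from
below by another entropy and give formulas for certain finite sets $Q$. They
also ask when a \emph{generator} exists, that is, an invariant cover whose
entropy equals $\hinv(Q)$. The minimal fixed alphabet for moment stability,
where no target set is prescribed, is determined in \cite{KPRS}. We are not
aware of an earlier answer to either of the two questions.

In this paper, we answer both. After fixing the notation in
Section~\ref{s:not}, we illustrate the problem by three examples in
Section~\ref{s:mot}. In Section~\ref{s:lin} we derive a lower bound
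$\Phi_n(a,\rho)$ that takes the integrality of alphabet sizes into account. It
is strictly larger than $\log_2\lambda$ whenever $\lambda\notin\N$
(Theorem~\ref{t:lb}). We then classify the equality cases of \eqref{e:vol},
assuming that $Q=\cl\inn Q$ and that $BU$ is closed
(Theorem~\ref{t:rigid}). Equality forces $Q$ to be convex, $W$ to be
homothetic to $Q$, and a static coder-controller to be optimal. If $A$ has no
eigenvalue of modulus $1-\rho$, it forces $Q$ to be a parallelepiped.

Section~\ref{s:scalar} treats scalar systems with interval sets and
unconstrained input. We show that $\hinv(Q)=\Phi_1(a,\rho)$
(Theorem~\ref{t:exact}), so no further improvement is possible. Our main
result, Theorem~\ref{t:stair}, shows that the entropy behaves quite
differently from the smooth bound \eqref{e:vol}. For every $a>0$, it is a
continuous function of $\rho$ that is locally constant off a set of Hausdorff
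dimension zero. A generator exists off this set and fails to exist at
uncountably many of its points. For $a=1$ and $\rho\le1/8$,
Theorem~\ref{t:int} gives
\[
\hinv(Q)=\frac1\theta,\qquad
\theta=\max\Big\{\vartheta\ \Big|\
\sum_{i\ge1}2^{-i}\lceil i\vartheta\rceil\le\frac1\rho\Big\}.
\]
For $n\ge2$ the bound $\Phi_n$ is not exact in general.

We use several ideas from elsewhere. The volume recursion behind $\Phi_n$ and
the choice of a largest cover element come from \cite{NFZE,TRZ}. The
classification relies on Zaitseva's theorem on convex self-affine sets
\cite{Z}. The series above, and the function $\psi$ in the proof of
Theorem~\ref{t:int}, are known from the theory of contracted rotations, whose
rotation number is a devil's staircase with an exceptional set of dimension
zero; see Laurent and Nogueira \cite{LN} and the references there. Similar
words occur in the scheduling of Kalman filter observations \cite{DS}.
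Theorem~\ref{t:stair} needs a different argument, since an optimal coder may
have to use alphabet sizes other than $\lfloor\lambda\rfloor$ and
$\lceil\lambda\rceil$ (Example~\ref{ex:three}). We count optimal words by a
halving argument modeled on Gusfield's bound for parametric shortest paths
\cite{G}, and extract short cycles as is customary in ergodic optimization,
cf.~\cite{BQ}.

\section{Notation}\label{s:not}

We write $\N=\{1,2,\dots\}$, and $[i;j]$, $\intco{i;j}$ for closed and
half-open intervals in $\Z$. Logarithms are to base $2$. The cardinality,
closure, interior and convex hull of $X$ are $\#X$, $\cl X$, $\inn X$ and
$\conv X$. A \emph{convex body} is a compact convex set with nonempty
interior. Finitely many sets \emph{tile} $X$ if their union is $X$ and their
pairwise intersections have measure zero. A square matrix is \emph{monomial}
if each row and each column has exactly one nonzero entry.

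The Brunn--Minkowski inequality states that nonempty compact sets
$X,Y\subseteq\R^n$ satisfy
\begin{equation}\label{e:bm}
\mu(X+Y)^{1/n}\ge\mu(X)^{1/n}+\mu(Y)^{1/n}.
\end{equation}
If both sets have positive measure, equality implies that they are homothetic
convex bodies \cite[\S8]{BZ}.

We also use an elementary fact on directed graphs with $e$ vertices and
nonnegative edge weights, where loops and parallel edges are allowed. Deleting
simple cycles from a walk, as long as possible, leaves fewer than $e$ edges.
Hence:
\begin{itemize}
\item[(C)] If a walk has $N>e$ edges and total weight $g$, then some simple
cycle formed by its edges has mean weight at most $g/(N-e)$.
\end{itemize}

\section{Motivation}\label{s:mot}

Since alphabet sizes are integers, a coder that aims at the rate $\log\lambda$
with $\lambda\notin\N$ has to vary them. The uncertainty at the controller is
then at times smaller than necessary, and the disturbance inflates a small set
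by a larger factor than a large one.

\begin{example}\label{ex:eight}
Let $\xi(t+1)\in\xi(t)+\nu(t)+[-1,1]$ with $U=\R$ and $Q=[-8,8]$. The results
of \cite{TRZ} give $0.19<\log\frac87\le\hinv(Q)\le1$. Suppose that the coder
sends the sign of the state at every fourth step, and that the controller
applies $\mp4$ at these steps and $0$ otherwise. The bound on $|\xi(t)|$ runs
through $8,5,6,7,8$, so $1/4$ bit per step suffices. We will see that this
rate is optimal, and remains so for $Q=[-9,9]$.\qed
\end{example}

\begin{example}\label{ex:three}
Consider the same system with $Q=[-3,3]$, so that $\lambda=3/2$. Bisection
maps the half-width $z$ of the uncertainty interval to $z/2+1$. Starting from
$3$, it never reaches the value $2$ that would permit a silent step, so this
scheme needs one bit per step. A ternary symbol gives $z=2$ at once. Sending
one at every other step costs only $\frac12\log3<0.8$ bits per step.\qed
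\end{example}

In higher dimensions, the shape of $Q$ is a second obstruction.

\begin{example}\label{ex:plane}
Let $\xi(t+1)\in\xi(t)+\nu(t)+\frac12Q$ with $U=\R^2$, where $Q$ is a square
or a disc centered at the origin. In both cases $\lambda=4$. For the square,
sending the quadrant attains \eqref{e:vol}. We will see that the entropy for
the disc is strictly larger than two bits.\qed
\end{example}

\section{Uncertain Linear Control Systems}\label{s:lin}

We recall the definition of the entropy, improve the volume bound and
determine its equality cases.

\subsection{The entropy}

The following definitions are those of \cite[Sec.~4.1]{TRZ}, with a shift in
the indexing. Let $F(x,u):=Ax+Bu+W$. An \emph{invariant cover} $(\cA,G)$
consists of a finite family $\cA$ of sets with union $Q$ and a map
$G:\cA\to U$ with $F(K,G(K))\subseteq Q$ for all $K\in\cA$. For a nonempty set
$\cS\subseteq\cA^{\intco{0;\tau}}$, $\alpha\in\cS$ and $t\in\intco{0;\tau}$,
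let
\[
P_t(\alpha):=\{\beta(t)\mid\beta\in\cS,\
\beta(s)=\alpha(s)\text{ for all }s<t\}.
\]
The set $\cS$ is \emph{$(\tau,Q)$-spanning} if, for all $\alpha\in\cS$, the
family $P_0(\alpha)$ covers $Q$ and $P_{t+1}(\alpha)$ covers
$F(\alpha(t),G(\alpha(t)))$ for $t\in\intco{0;\tau-1}$. Its \emph{expansion
number} is $N(\cS):=\max_{\alpha\in\cS}\prod_{t<\tau}\#P_t(\alpha)$. If
$r_{\rm inv}(\tau,Q)$ denotes the least expansion number of a
$(\tau,Q)$-spanning set, then by \cite[Lem.~1]{TRZ}
\[
h(\cA,G):=\lim_{\tau\to\infty}\tfrac1\tau\log r_{\rm inv}(\tau,Q)
=\inf_{\tau\in\N}\tfrac1\tau\log r_{\rm inv}(\tau,Q).
\]
The entropy $\hinv(Q)$ is the infimum of $h(\cA,G)$ over all invariant covers.
Taking $\tau=1$ gives $h(\cA,G)\le\log\#\cA$, which is the data rate of
$(\cA,G)$ as a \emph{static} coder-controller.

\subsection{Improved lower bound}

A \emph{schedule} is a word $\kappa=k_0\dots k_{\tau-1}$ with letters in $\N$.
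Its length, product and rate are
\[
|\kappa|:=\tau,\qquad \Pi(\kappa):=k_0\cdots k_{\tau-1},\qquad
R(\kappa):=\tfrac1\tau\log\Pi(\kappa).
\]
We associate with $k\in\N$ the increasing affine map
\[
f_k(y):=a\,k^{-1/n}\,y+\rho.
\]
The \emph{orbit} of $y$ under $\kappa$ is given by $y_0:=y$ and
$y_{t+1}:=f_{k_t}(y_t)$, and we put $f_\kappa(y):=y_\tau$. We call $\kappa$
\emph{feasible from} $y\in[\rho,1]$ if $y_t\le1$ for all $t\in[0;\tau]$, and
\emph{admissible} if it is feasible from $1$. Feasibility persists when $y$ or
$\rho$ is decreased. In particular, concatenations of admissible schedules are
admissible. We define
\[
\Phi_n(a,\rho):=\inf\{R(\kappa)\mid\kappa\text{ is admissible}\}.
\]

\begin{theorem}\label{t:lb}
Consider \eqref{e:sys} and $Q$ satisfying \eqref{e:ass}. Then
\[
\hinv(Q)\ge\Phi_n(a,\rho)\qquad\text{and}\qquad
\log\lambda\le\Phi_n(a,\rho)\le\log\lceil\lambda\rceil.
\]
If $\lambda>1$ is not an integer, then with
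$\gamma_+:=\log(\lceil\lambda\rceil/\lambda)$ and
$\gamma_-:=\log(\lambda/\lfloor\lambda\rfloor)$ we have
\begin{equation}\label{e:gap}
\Phi_n(a,\rho)\ge\log\lambda+
\frac{\rho\,\gamma_+\gamma_-}{\gamma_-+(1-\rho)\gamma_+}.
\end{equation}
\end{theorem}

For fixed $\lambda$, the right-hand side of \eqref{e:gap} increases from
$\log\lambda$ to $\log\lceil\lambda\rceil$ as $\rho$ runs from $0$ to $1$.
Thus it interpolates between the two bounds of \cite{TRZ}, while applying to
all coder-controllers. Since $\Phi_n\ge0$, we also see that
$\Phi_n=\log\lambda$ if and only if $\lambda\in\N$. The proof uses two lemmas.

\begin{lemma}\label{l:path}
Let $\cS$ be $(\tau,Q)$-spanning in an invariant cover $(\cA,G)$, and put
$v(K):=a(\mu(\cl K)/\mu(Q))^{1/n}+\rho$ for $K\in\cA$. There is $\alpha\in\cS$
such that the numbers $k_t:=\#P_t(\alpha)$, $v_0:=1$ and
$v_{t+1}:=v(\alpha(t))$ satisfy, for all $t\in\intco{0;\tau}$,
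\begin{equation}\label{e:path}
\mu\Big(\bigcup_{K\in P_t(\alpha)}\cl K\Big)\ge v_t^n\,\mu(Q)
\qquad\text{and}\qquad f_{k_t}(v_t)\le v_{t+1}\le1.
\end{equation}
In particular, $\kappa=k_0\dots k_{\tau-1}$ is admissible,
$\Pi(\kappa)\le N(\cS)$, and the orbit of $1$ satisfies $y_t\le v_t$.
\end{lemma}
\begin{proof}
We successively choose $\alpha(t)$ as an element of $P_t(\alpha)$ whose
closure has maximal measure. The first inequality in \eqref{e:path} holds for
$t=0$. If it holds for $t$, then
$\mu(\cl\alpha(t))\ge v_t^n\mu(Q)/k_t>0$, which gives
$v_{t+1}\ge f_{k_t}(v_t)$. The compact set
$Y:=A\cl\alpha(t)+BG(\alpha(t))+W$ is the closure of
$F(\alpha(t),G(\alpha(t)))$, and $\mu(Y)\ge v_{t+1}^n\mu(Q)$ by \eqref{e:bm}.
From $Y\subseteq Q$ we get $v_{t+1}\le1$. If $t+1<\tau$, the closures of the
elements of $P_{t+1}(\alpha)$ cover $Y$, which completes the induction. The
last assertion follows from the monotonicity of the maps $f_k$.
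\end{proof}

\begin{lemma}\label{l:defect}
Let $\kappa$ be admissible of length $\tau$, let $(y_t)$ be the orbit of $1$,
and put
\[
\ell_t:=-n\log y_t,\qquad \delta_t:=n\log\frac{(1-\rho)y_t}{y_t-\rho}.
\]
Then $0\le\ell_t\le\frac{1-\rho}{\rho}\delta_t$ for $t\in[0;\tau]$, and
\begin{gather}
-\frac{1-\rho}{\rho}\,\delta_t\le\log\frac{k_t}{\lambda}
\le\frac{\delta_{t+1}}{\rho}\quad\text{for }t\in\intco{0;\tau},
\label{e:local}\\
\frac1\tau\sum_{t=0}^{\tau}\delta_t\le R(\kappa)-\log\lambda.\label{e:total}
\end{gather}
\end{lemma}
\begin{proof}
We have $\rho<y_t\le1$, and Bernoulli's inequality gives
$y_t^{1/(1-\rho)}\ge(y_t-\rho)/(1-\rho)$. This proves the first claim. Solving
$y_{t+1}=f_{k_t}(y_t)$ for $k_t$ yields
\[
\log(k_t/\lambda)=\ell_{t+1}-\ell_t+\delta_{t+1},
\]
which implies \eqref{e:local}. Summing over $t$ and using
$\ell_0=\delta_0=0\le\ell_\tau$ gives \eqref{e:total}.
\end{proof}

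\begin{proof}[Proof of Theorem~\ref{t:lb}]
Lemma~\ref{l:path} shows $\hinv(Q)\ge\Phi_n$, and \eqref{e:total} shows
$\Phi_n\ge\log\lambda$. The one-letter schedule $\lceil\lambda\rceil$ is
admissible, so $\Phi_n\le\log\lceil\lambda\rceil$. Let $\lambda>1$ be
nonintegral and $\kappa$ admissible. Every letter satisfies
$k_t\ge\lceil\lambda\rceil$ or $k_t\le\lfloor\lambda\rfloor$. In either case
\eqref{e:local} gives
\[
\rho\le\frac{\delta_{t+1}}{\gamma_+}+\frac{(1-\rho)\delta_t}{\gamma_-}.
\]
We average over $t$ and apply \eqref{e:total} to obtain \eqref{e:gap}.
\end{proof}

\subsection{Equality in the volume bound}

Let $C\subseteq\R^n$ be a convex body, $M\in\R^{n\times n}$ and
$\cD\subseteq\R^n$. We call $(C,M,\cD)$ a \emph{grid triple} if there are
$r\in[0;n]$ and a basis of $\R^n$ in which
\[
C=[-\tfrac12,\tfrac12]^r\times C_0,\qquad M=\diag(M_1,M_0),\qquad
\cD=\cD_1\times\{0\}.
\]
Here $C_0\subseteq\R^{n-r}$ is a convex body with $M_0C_0=C_0$, the matrix
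$M_1$ is monomial with integer entries, and $\cD_1$ is the set of centers in
the subdivision of the box $M_1[-\frac12,\frac12]^r$ into unit cubes. For
$r\in\{0,n\}$ one of the factors is absent. In a grid triple, the $|\det M|$
sets $C+d$, $d\in\cD$, tile $MC$.

\begin{theorem}\label{t:rigid}
Consider \eqref{e:sys} and $Q$ satisfying \eqref{e:ass}. Suppose that
$Q=\cl\inn Q$ and that $BU$ is closed. The following are equivalent.
\begin{enumerate}
\item[(i)] $\hinv(Q)=\log\lambda$.
\item[(ii)] There is an invariant cover with at most $\lambda$ elements.
\item[(iii)] There are a grid triple $(C,M,\cD)$ and $q,w\in\R^n$ such that
\[
Q=q+C,\quad W=w+\rho C,\quad A=(1-\rho)M,\quad
q-Aq-w-(1-\rho)\cD\subseteq BU.
\]
\end{enumerate}
\end{theorem}

No convexity is assumed in the theorem. We use the following lemma, which is
proved in the appendix.

\begin{lemma}\label{l:tile}
Let $C\subseteq\R^n$ be a convex body with centroid $0$, let $M$ be invertible
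and let $\cD$ be finite. If the sets $C+d$, $d\in\cD$, tile $MC$, then
$(C,M,\cD)$ is a grid triple.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:rigid}]
The set $V:=\{z\mid z+W\subseteq Q\}$ is compact, and $F(K,u)\subseteq Q$
holds if and only if $\cl K\subseteq A^{-1}(V-Bu)$.

(i)$\Rightarrow$(ii). Given $\varepsilon>0$, we pick an invariant cover and a
$(\tau,Q)$-spanning set $\cS$ with
$\frac1\tau\log N(\cS)\le\log\lambda+\varepsilon$. Let $\alpha$ and $\kappa$
be as in Lemma~\ref{l:path}. By \eqref{e:total}, there is $t<\tau$ with
$\delta_t+\delta_{t+1}\le2\varepsilon$. For this $t$, Lemma~\ref{l:defect}
gives
\begin{equation}\label{e:near}
|\log(k_t/\lambda)|\le2\varepsilon/\rho,\qquad
v_t^n\ge y_t^n\ge2^{-2\varepsilon/\rho}.
\end{equation}
As $\varepsilon$ is arbitrary, $\lambda\in\N$, and $k_t=\lambda$ once
$\varepsilon$ is small. For every nonempty cover element $K$, the vector
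$BG(K)$ lies in the compact set $\mathcal B:=BU\cap(V-AQ)$. Hence, by
\eqref{e:path} and \eqref{e:near}, the function
\[
(b_1,\dots,b_\lambda)\mapsto
\mu\Big(Q\setminus\bigcup_{i=1}^\lambda A^{-1}(V-b_i)\Big)
\]
has infimum $0$ on $\mathcal B^\lambda$. It is continuous, because translation
is continuous in $L^1$, so it vanishes at some point with $b_i=Bu_i$,
$u_i\in U$. The closed set $\bigcup_iA^{-1}(V-b_i)$ then contains $\inn Q$,
and therefore $Q$. The sets $Q\cap A^{-1}(V-b_i)$ with the inputs $u_i$ form
the required cover, after deleting repetitions.

(ii)$\Rightarrow$(iii). There are $N\le\lambda$ vectors $b_i\in BU$ with
$AQ\subseteq\bigcup_i(V-b_i)$. Applying \eqref{e:bm} to $V+W\subseteq Q$, we
obtain
\[
a^n\mu(Q)\le N\mu(V)\le\lambda(1-\rho)^n\mu(Q)=a^n\mu(Q).
\]
Thus $N=\lambda$, equality holds in \eqref{e:bm}, and $\mu(V+W)=\mu(Q)$. It
follows that $V$ and $W$ are homothetic convex bodies, and $Q=\cl\inn Q$
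implies $V+W=Q$. Let $q$ be the centroid of $Q$ and $C:=Q-q$. Then
$W=w+\rho C$ and $V=q-w+(1-\rho)C$ for some $w$. With $M:=A/(1-\rho)$ and
$d_i:=(q-Aq-w-b_i)/(1-\rho)$ we have $MC\subseteq\bigcup_i(C+d_i)$. Since
$\mu(MC)=N\mu(C)$, these translates overlap in null sets, and each lies in
$MC$ up to a null set, hence entirely. Lemma~\ref{l:tile} now gives (iii).

(iii)$\Rightarrow$(i). The $\lambda$ sets $K_d:=q+M^{-1}(C+d)$, $d\in\cD$,
have union $Q$. An input $u$ with $Bu=q-Aq-w-(1-\rho)d$ gives
$F(K_d,u)=q+(1-\rho)C+\rho C=Q$. Hence $\hinv(Q)\le\log\lambda$, and
Theorem~\ref{t:lb} gives equality.
\end{proof}

For $\lambda\in\N$, the equivalence of (ii) and (iii) also decides when the
static bound is attained, a problem raised in \cite[Sec.~6.3]{TRZ}. Full
actuation is not necessary for equality. For example, (iii) holds for
$Q=[-1,1]^n$, $W=\rho Q$ and $Ax=(1-\rho)(x_2,\dots,x_n,kx_1)$ with $k\in\N$,
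if a single unconstrained input acts on the last coordinate.

\begin{continued}{ex:plane}
A disc is not a parallelogram, so it occurs in a grid triple only with $r=0$.
This would force $\lambda=1$. As $\lambda=4$, we get
$\hinv(Q)>2=\Phi_2(a,\rho)$.
\end{continued}

\begin{remark}
In \cite[Thm.~7]{TRZ}, the volume bound is also applied after a projection
$\pi_1$ onto an $A$-invariant subspace. If $\pi_1A=A\pi_1$, the projected
system has entropy at most $\hinv(Q)$ by \cite[Lem.~9]{TRZ}. Whenever the
projected data satisfy our hypotheses, Theorem~\ref{t:lb} therefore improves
the projected bound as well, and (iii) for these data is necessary for its
tightness. The commutation is not listed among the hypotheses there, but it
cannot be omitted. For $A=\diag(2,0)$, $BU=\R^2$, $Q=[-1,1]^2$ and
$W=\{0\}\times[-\frac12,\frac12]$, sending the sign of $x_1$ suffices, whereas
$\pi_1x=(x_1+x_2,0)$ would give the bound $\log\frac83>1$.
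\end{remark}

\section{Scalar Systems}\label{s:scalar}

In this section we assume, in addition to \eqref{e:ass}, that
\begin{equation}\label{e:scalar}
n=1,\qquad BU=\R,\qquad Q\text{ and }W\text{ are intervals}.
\end{equation}
Thus $a=|A|$ and $f_k(y)=ay/k+\rho$.

\subsection{The exact entropy}

\begin{theorem}\label{t:exact}
Under \eqref{e:ass} and \eqref{e:scalar} we have $\hinv(Q)=\Phi_1(a,\rho)$. An
invariant cover with $h(\cA,G)=\hinv(Q)$ exists if and only if some admissible
schedule has rate $\Phi_1(a,\rho)$.
\end{theorem}

The next lemma turns closed orbits into admissible schedules.

\begin{lemma}\label{l:close}
Let $\kappa=k_0\dots k_{\tau-1}$, and let $v_0,\dots,v_\tau>0$ satisfy
$v_\tau=v_0$ and $f_{k_t}(v_t)\le v_{t+1}$ for all $t<\tau$. Put
$v^*:=\max_tv_t$. Then a cyclic shift of $\kappa$ is admissible for every
parameter $\rho'$ with $0<\rho'\le\rho/v^*$.
\end{lemma}
\begin{proof}
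We shift so that $v_0=v^*$. The numbers $v_t':=v_t/v^*$ satisfy $v_0'=1$ and
$av_t'/k_t+\rho'\le v_{t+1}'\le1$. By induction they dominate the orbit of $1$
for the parameter $\rho'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
Let $\kappa$ be admissible of length $\tau$ and let $(y_t)$ be the orbit of
$1$. Let $I_t\subseteq Q$ be the closed interval of length $y_t\mu(Q)$
concentric with $Q$. For $t<\tau$, let $\cA_t$ be its subdivision into $k_t$
closed intervals of equal length. We put $\cA:=\bigcup_t\cA_t$ and choose
$G(K)$ so that $F(K,G(K))$ is concentric with $Q$. Then $F(K,G(K))=I_{t+1}$
for $K\in\cA_t$. Hence $(\cA,G)$ is an invariant cover, and
$\cA_0\times\dots\times\cA_{\tau-1}$ is $(\tau,Q)$-spanning with expansion
number $\Pi(\kappa)$. This shows $h(\cA,G)\le R(\kappa)$. Together with
Theorem~\ref{t:lb}, we obtain the formula and the ``if'' part.

Conversely, let $(\cA,G)$ be any invariant cover. We apply Lemma~\ref{l:path}
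to a spanning set with $N(\cS)=r_{\rm inv}(\tau,Q)$ and view $\alpha$ as a
walk on $\cA$, in which the edge from $\alpha(t-1)$ to $\alpha(t)$ has label
$k_t$ and weight $\log k_t$. By \eqref{e:path} and Lemma~\ref{l:close}, the
labels of any simple cycle formed by these edges give, after a shift, an
admissible schedule. Its length and its letters are at most $\#\cA$. For large
$\tau$, (C) provides such a schedule with rate at most
$\log r_{\rm inv}(\tau,Q)/(\tau-1-\#\cA)$. There are only finitely many
candidates, so letting $\tau\to\infty$ shows that one of them has rate at most
$h(\cA,G)$.
\end{proof}

The coder-controller in this proof needs no memory other than a counter modulo
$\tau$.

\subsection{Dependence on the disturbance}

\begin{theorem}\label{t:stair}
Fix $a>0$. For $\rho\in\intoo{0,1}$, let $\phi(\rho):=\Phi_1(a,\rho)$ be the
entropy of the scalar system. Let $\mathcal E$ be the set of all $\rho$ that
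have no neighborhood on which $\phi$ is constant.
\begin{enumerate}
\item[(i)] The function $\phi$ is continuous and nondecreasing, with limits
$\max\{0,\log a\}$ at $0$ and $\infty$ at $1$.
\item[(ii)] For every compact interval $J\subseteq\intoo{0,1}$ there is $c>0$
such that, for all small $\varepsilon>0$, the set $\mathcal E\cap J$ is
covered by at most $2^{c(\log\log(1/\varepsilon))^2}$ intervals of length
$\varepsilon$. In particular, $\mathcal E$ has Hausdorff dimension zero.
\item[(iii)] For $\rho\notin\mathcal E$, the entropy is attained by an
admissible schedule, and hence by an invariant cover. For uncountably many
$\rho\in\mathcal E$, no invariant cover attains it.
\end{enumerate}
\end{theorem}

For the proof we fix $I=[\rho_0,\rho_1]\subseteq\intoo{0,1}$, choose
$k^*\in\N$ with $a/k^*\le\min\{\rho_0,1-\rho_1\}$, and put
\[
\bar k:=2k^*,\qquad b:=\lceil1/\rho_0\rceil,\qquad
\eta_T:=(1-\rho_0)^T/\rho_0.
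\]
The constants $c_1,c_2$ below depend only on $a$ and $I$. Let $p_\tau(\rho)$
be the least product of an admissible schedule of length $\tau$. We use three
lemmas.

\begin{lemma}\label{l:basic}
Let $\rho\in I$ and $\tau\in\N$.
\begin{enumerate}
\item[(a)] An admissible schedule of length $\tau$ and product $p_\tau(\rho)$
has all its letters in $[1;\bar k]$.
\item[(b)] $\frac1\tau\log(p_\tau(\rho)/b)\le\phi(\rho)
\le\frac1\tau\log p_\tau(\rho)$.
\item[(c)] If $\kappa$ is feasible from some point of $[\rho,1]$, then the
slope $a^{|\kappa|}/\Pi(\kappa)$ of $f_\kappa$ is at most $\eta_{|\kappa|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $k_t>2k^*$, we replace $k_t$ by $k^*$ and double the next letter, if
there is one. The new orbit satisfies
$y'_{t+1}\le\min\{2\rho,1\}\le2y_{t+1}$, and hence $y'_{t+2}\le y_{t+2}$ if
$t+2\le\tau$. So the new schedule is admissible and has a smaller product.

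(b) Concatenation gives $p_{s+t}\le p_sp_t$, so
$\phi=\lim\frac1\tau\log p_\tau$. If $\kappa\kappa'$ is admissible, then
$\kappa$ is admissible and $\kappa'$ is feasible from a point $y\ge1/b$. As
$f_{bk}(1)\le f_k(y)$, multiplying the first letter of $\kappa'$ by $b$ makes
it admissible. Thus $p_sp_t\le b\,p_{s+t}$, so that
$p_{j\tau}/b\ge(p_\tau/b)^j$. We let $j\to\infty$.

(c) Since $y_{t+1}\le1$, we have $ay_t/k_t=y_{t+1}-\rho\le(1-\rho)y_{t+1}$. We
multiply over $t$ and use $y_{|\kappa|}/y_0\le1/\rho$.
\end{proof}

The central step is to show that, among the exponentially many words of length
$T$, very few are needed to build optimal schedules. We fix $\rho\in I$ and
consider only words with letters in $[1;\bar k]$. The \emph{type} of $\kappa$
is the pair $(|\kappa|,\Pi(\kappa))$. The maps $f_\kappa$ of one type have the
same slope. We order the words of each type by $f_\kappa(0)$, break ties
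lexicographically, and denote this order by $\preceq$. Then
$\kappa\preceq\kappa'$ implies $f_\kappa\le f_{\kappa'}$ everywhere. A word is
\emph{efficient at} $y\in[\rho,1]$ if it is the first word of its type that is
feasible from $y$. It is \emph{efficient} if it is efficient at some point.

\begin{lemma}\label{l:count}
If $\kappa_1\kappa_2\kappa_3$ is efficient at $y$, where $\kappa_1$ and
$\kappa_3$ may be empty, then $\kappa_2$ is efficient at $f_{\kappa_1}(y)$.
The number $e(T)$ of efficient words of length $T$ satisfies
$e(2^j)\le2^{c_1j^2}$ for all $j\in\N$.
\end{lemma}
\begin{proof}
Suppose that $\kappa_2'\prec\kappa_2$ is feasible from $f_{\kappa_1}(y)$. Then
$\kappa_1\kappa_2'\kappa_3$ is feasible from $y$ and has the same type as
$\kappa_1\kappa_2\kappa_3$. Either its map is strictly smaller, or its map is
the same and it is lexicographically smaller. Both contradict efficiency,
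which proves the first claim.

Next, let $\kappa,\kappa'$ have the same type and be efficient at points
$y\le y'$, respectively. Then $\kappa'$ is feasible from $y$, so
\begin{equation}\label{e:mono}
\kappa\preceq\kappa'\qquad\text{and}\qquad f_\kappa(y)\le f_{\kappa'}(y').
\end{equation}
Let $e(T,p)$ be the number of efficient words of type $(T,p)$. We fix $p,p'$
and consider the efficient words $\kappa_1\kappa_2$ whose halves have the
types $(T,p)$ and $(T,p')$. For each of them we choose a point $y$ at which it
is efficient. These points are distinct, and we list the words by increasing
$y$. By the first claim and \eqref{e:mono}, both $\kappa_1$ and
$f_{\kappa_1}(y)$ are nondecreasing along the list. Applying the first claim
and \eqref{e:mono} again shows that $\kappa_2$ is nondecreasing too. At each
step at least one half increases strictly. Hence the list has at most
$e(T,p)+e(T,p')$ entries.

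A product is determined by the multiplicities of the letters, so at most
$(T+1)^{\bar k}$ products occur at length $T$. Summing over $p,p'$ gives
\[
e(2T)\le2(T+1)^{\bar k}\,e(T).
\]
With $e(1)\le\bar k$ we obtain
$\log e(2^j)\le\log\bar k+j+\bar k\,j(j+1)/2$.
\end{proof}

\begin{lemma}\label{l:short}
Let $\rho\in I$, let $T=2^j$ with $j\in\N$ and $\eta_T<1$, and put
$L_T:=T\lceil2^{c_1j^2}\rceil$. There is a schedule with length at most $L_T$,
letters in $[1;\bar k]$ and rate at most $\phi(\rho)$ that is admissible for
the parameter $(1-\eta_T)\rho$.
\end{lemma}
\begin{proof}
We form a graph whose vertices are the efficient words of length $T$. It has
an edge $\omega\to\omega'$ of weight $\log\Pi(\omega')$ whenever
$\omega\omega'$ is feasible from some point of $[\rho,1]$. By
Lemma~\ref{l:basic}(a), for every $N\in\N$ some word of type
$(NT,p_{NT}(\rho))$ is efficient at $1$. By Lemma~\ref{l:count}, its $N$
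consecutive blocks of length $T$ form a walk in the graph. For large $N$, (C)
gives a simple cycle of mean weight at most $\log p_{NT}(\rho)/(N-1-e(T))$.
This quantity tends to $T\phi(\rho)$ and the graph is finite, so some simple
cycle has mean weight at most $T\phi(\rho)$. Let $\sigma$ be the concatenation
of its vertices. Then $|\sigma|\le L_T$ and $R(\sigma)\le\phi(\rho)$.

By Lemma~\ref{l:basic}(c), the map of each block has slope less than one.
Hence $f_\sigma$ has a positive fixed point. Let $v^*$ be the maximum of its
periodic orbit under $\sigma\sigma\cdots$. Going back to the beginning of the
preceding block, we can write $v^*=f_{\omega\omega''}(v)$, where $v$ belongs
to the orbit, $\omega\to\omega'$ is an edge and $\omega''$ is a prefix of
$\omega'$. The word $\omega\omega''$ has length at least $T$ and is feasible
from some point. Therefore $f_{\omega\omega''}(0)\le1$, and the slope of
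$f_{\omega\omega''}$ is at most $\eta_T$. It follows that
$v^*\le1+\eta_Tv^*$, that is, $1-\eta_T\le1/v^*$. By Lemma~\ref{l:close}, a
cyclic shift of $\sigma$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:stair}]
(i) Monotonicity is clear. We fix $\tau$, take for $\rho\in I$ an admissible
schedule of length $\tau$ with product $p_\tau(\rho)$, and double its first
letter. By Lemma~\ref{l:basic}(a), this lowers each of $y_1,\dots,y_\tau$ by
at least $\frac12\min\{1,a/\bar k\}^\tau$. Increasing $\rho$ by $\varepsilon$
raises each of them by at most $\varepsilon\sum_{i=0}^{\tau-1}a^i$. Hence
there is $\varepsilon_\tau>0$ such that $p_\tau(\rho')\le2p_\tau(\rho)$ for
all $\rho,\rho'\in I$ with $0\le\rho'-\rho\le\varepsilon_\tau$. For these,
Lemma~\ref{l:basic}(b) gives $0\le\phi(\rho')-\phi(\rho)\le\log(2b)/\tau$. As
$\tau$ and $I$ are arbitrary, $\phi$ is continuous.

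We have $\phi\ge\max\{0,\log(a/(1-\rho))\}$. Moreover, for each $\tau$, the
schedule consisting of $\lceil2\max\{1,a\}^\tau\rceil$ followed by $\tau-1$
ones is admissible for all small $\rho$. This gives both limits.

(ii) We choose $I$ with $J\subseteq\inn I$ and let $T=2^j$ be large. For
$\rho\in I$, let $\phi_T(\rho)$ be the least rate of an admissible schedule
with length at most $L_T$ and letters in $[1;\bar k]$. Such schedules exist,
for instance the single letter $k^*$. A rate is determined by the
multiplicities of the letters, so the nondecreasing function $\phi_T$ has at
most $(L_T+1)^{\bar k}\le2^{c_2j^2}$ jumps. Lemma~\ref{l:short} gives
\begin{equation}\label{e:sandwich}
\phi_T(\rho-\eta_T)\le\phi(\rho)\le\phi_T(\rho)
\qquad\text{whenever }\rho,\ \rho-\eta_T\in I.
\end{equation}
Let $\rho\in J$. If $\phi_T$ has no jump in
$[\rho-2\eta_T,\rho+2\eta_T]\subseteq I$, then $\phi$ is constant on
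$[\rho-\eta_T,\rho+\eta_T]$ by \eqref{e:sandwich}. Thus $\mathcal E\cap J$ is
covered by at most $2^{c_2j^2}$ intervals of length $4\eta_T$. Since $\eta_T$
decays exponentially in $T$, the least $j$ with $4\eta_T\le\varepsilon$ is
$\log\log(1/\varepsilon)+O(1)$. This proves the covering bound. It implies
that $\mathcal E\cap J$, and hence $\mathcal E$, has Hausdorff dimension zero.

(iii) Let $\rho\notin\mathcal E$ and choose $I$ with $\rho\in\inn I$. For
large $T$, \eqref{e:sandwich} gives
$\phi_T(\rho)\le\phi(\rho+\eta_T)=\phi(\rho)$, so a schedule attains
$\phi(\rho)$. On the other hand, $\phi$ takes uncountably many values by (i),
and there are only countably many schedules. Theorem~\ref{t:exact} translates
both statements to invariant covers.
\end{proof}

\begin{remark}
By Theorem~\ref{t:lb}, the staircase touches the volume bound exactly at the
points $\rho=1-a/k$ with $k\in\N$, $k>a$. Lemma~\ref{l:basic}(b) determines it
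to any accuracy by a finite search. Part (iii) is an effect of the
disturbance: without it, the entropy for $a>1$ is $\log a$, which is the rate
of a schedule for only countably many $a$.
\end{remark}

\subsection{The integrator}

For $\vartheta\ge0$, let
\[
S(\vartheta):=\sum_{i=1}^\infty2^{-i}\lceil i\vartheta\rceil.
\]
This function is nondecreasing and left-continuous. It satisfies
$2\vartheta\le S(\vartheta)\le2\vartheta+1$, and $S(j)=2j$ for $j\in\N$.

\begin{theorem}\label{t:int}
Assume \eqref{e:ass} and \eqref{e:scalar} with $a=1$ and $\rho\le1/8$, and let
$\theta:=\max\{\vartheta\mid S(\vartheta)\le1/\rho\}$. Then
\[
\hinv(Q)=1/\theta.
\]
An invariant cover attains this value if and only if $\theta$ is rational.
\end{theorem}
\begin{proof}
We put $Z:=1/\rho\ge8$ and $z_t:=Zy_t$. The recursion becomes
$z_{t+1}=z_t/k_t+1$, and the constraint becomes $z_t\le Z$. With
$j:=\lfloor Z/2\rfloor$ we have $4\le j\le\theta$ and $Z<2j+2$.

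We begin with the upper bound. Let $\vartheta\in[1,\theta]$ be rational. The
integers $d_l:=\lfloor l\vartheta\rfloor-\lfloor(l-1)\vartheta\rfloor\ge1$,
$l\in\Z$, form a periodic sequence with mean $\vartheta$. Let the $l$-th block
consist of the letter $2$ followed by $d_l-1$ ones. It maps $z$ to $z/2+d_l$,
and its intermediate values are smaller than its final value. The numbers
\[
\zeta_l:=\sum_{i\ge0}2^{-i}d_{l-i}
=\sum_{i\ge1}2^{-i}\big(\lfloor l\vartheta\rfloor-
\lfloor(l-i)\vartheta\rfloor\big)\le S(\vartheta)\le Z
\]
are periodic and satisfy $\zeta_l=\zeta_{l-1}/2+d_l$. By Lemma~\ref{l:close},
one period yields an admissible schedule of rate $1/\vartheta$. Hence
$\Phi_1\le1/\theta$, and the rate $1/\theta$ is achieved if $\theta$ is
rational.

For the lower bound, we put $g_k:=\lceil Z(\frac12-\frac1k)\rceil$ for
$k\ge2$. Then $g_2=0$ and
\begin{equation}\label{e:gk}
\theta+g_k<\theta\log k\qquad\text{for all }k\ge3.
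\end{equation}
Indeed, it suffices to check $g_k<j\log(k/2)$. Using $j\ge4$ and
$2^{19}<3^{12}$, we find
\begin{align*}
g_3&\le\lceil(j+1)/3\rceil\le(j+3)/3\le7j/12<j\log(3/2),\\
g_4\le g_5&\le\lceil3(j+1)/5\rceil\le j-1<j,\\
g_k&\le j+1<j\log3\qquad\text{for }k\ge6.
\end{align*}

Now let $\vartheta>\theta$, so that $S(\vartheta)>Z$, and define
\[
\psi(x):=Z+\sum_{i\ge1}2^{-i}\lfloor x-i\vartheta\rfloor,\qquad x\in\R.
\]
This function is nondecreasing and satisfies
\begin{equation}\label{e:psi}
\psi(x+1)=\psi(x)+1,\quad
\psi(x+\vartheta)=\tfrac12\big(\lfloor x\rfloor+Z+\psi(x)\big),\quad
\psi(x)<\lfloor x\rfloor+1.
\end{equation}
The last inequality follows from
$\lfloor x-i\vartheta\rfloor\le\lfloor x\rfloor+1-\lceil i\vartheta\rceil$.

Let $\kappa$ be admissible, with $z_0=Z$, and put $s_t:=t+Z-z_t\ge t$. We
choose $x_0$, independently of $\kappa$, with $\psi(x_0)\ge0=s_0$. We set
$x_{t+1}:=x_t$ if $k_t=1$, and $x_{t+1}:=x_t+\vartheta+g_{k_t}$ otherwise. We
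show by induction that $s_t\le\psi(x_t)$, which by \eqref{e:psi} implies
$t\le\lfloor x_t\rfloor$. If $k_t=1$, then $s_{t+1}=s_t$. If $k_t\ge2$, then
\[
s_{t+1}=\tfrac12(t+Z+s_t)+z_t\big(\tfrac12-\tfrac1{k_t}\big)
\le\psi(x_t+\vartheta)+g_{k_t}=\psi(x_{t+1}),
\]
which completes the induction. Thus $|\kappa|\le x_{|\kappa|}$. We apply this
to the $N$-fold concatenation of $\kappa$, divide by $N$, and let first
$N\to\infty$ and then $\vartheta\downarrow\theta$. With \eqref{e:gk} we obtain
\[
|\kappa|\le\sum_{t:\,k_t\ge2}(\theta+g_{k_t})\le\theta\log\Pi(\kappa).
\]
Hence $R(\kappa)\ge1/\theta$. Equality requires that all letters be $1$ or
$2$, in which case $R(\kappa)$ is rational. Theorem~\ref{t:exact} completes
the proof.
\end{proof}

\begin{continued}{ex:eight}
We have $S(4)=8$. For $\vartheta>4$ we have $\lceil i\vartheta\rceil\ge4i+1$,
with strict inequality for large $i$, so $S(\vartheta)>9$. Hence
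$\hinv([-Z,Z])=1/4$ for every $Z\in[8,9]$.
\end{continued}

Some restriction on $\rho$ is needed in Theorem~\ref{t:int}, because
Example~\ref{ex:three} has $\theta=1$ and entropy less than one.

\begin{remark}
For $a=1$ and $\rho\le1/8$ we obtain $2\rho\le\hinv(Q)\le2\rho/(1-\rho)$. As
$\rho\to0$, the ratio of the entropy to the volume bound therefore tends to
$2\ln2\approx1.39$. A static coder-controller still needs one bit, so the bound
of one bit on the static loss in \cite[Cor.~1]{TRZ} cannot be lowered.
\end{remark}

\appendix
\section{}

We use the following result of Zaitseva \cite[Thm.~4]{Z}. \emph{Let
$C_1\subseteq\R^r$ be a convex body, and let all eigenvalues of
$M_1\in\R^{r\times r}$ have modulus greater than one. If finitely many
translates of $C_1$ tile $M_1C_1$, then $C_1$ is a parallelepiped.} The matrix
in Lemma~\ref{l:tile} need not be expanding, so we first split off its neutral
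part.

\begin{proof}[Proof of Lemma~\ref{l:tile}]
Comparing centroids in the tiling shows that $\cD$ has mean $0$. Since
$MC=C+\cD$ is convex, we get $MC=C+\conv\cD\supseteq C$. As $0\in\inn C$, the
powers of $M^{-1}$ are bounded, so all eigenvalues of $M$ have modulus at
least one. We write $\R^n=\E_1\oplus\E_0$, where $\E_1$ and $\E_0$ are the
real spectral subspaces for the moduli $>1$ and $=1$, respectively. Let
$M_1,M_0$ be the restrictions of $M$, let $\pi_0$ be the projection onto
$\E_0$ along $\E_1$, and put $C_0:=\pi_0C$ and $r:=\dim\E_1$.

We have $M_0C_0=C_0+\pi_0\cD$, and this set has the same volume in $\E_0$ as
$C_0$. The union of two distinct translates of $C_0$ has larger volume, so
$\pi_0\cD$ is a single point. This point is $0$, because $\cD$ has mean $0$.
Hence $\cD\subseteq\E_1$ and $M_0C_0=C_0$. Both conclusions are trivial if
$\E_0=\{0\}$. If $r=0$, the proof is complete.

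Let $r\ge1$. Iterating $C=M^{-1}\cD+M^{-1}C$ gives
\[
C=M_1^{-1}\cD+\dots+M_1^{-j}\cD+M^{-j}C.
\]
The powers $M_1^{-j}$ tend to zero exponentially and $\pi_0M^{-j}C=C_0$, so
$M^{-j}C\to C_0$ in the Hausdorff metric. In the limit we obtain $C=C_1+C_0$
with the compact set $C_1:=\sum_{j\ge1}M_1^{-j}\cD\subseteq\E_1$. Thus $C$ is
the product of $C_1$ and $C_0$. It follows that $C_1$ is a convex body in
$\E_1$ with centroid $0$, and that the sets $C_1+d$, $d\in\cD$, tile $M_1C_1$.
By Zaitseva's theorem, $C_1=[-\frac12,\frac12]^r$ in a suitable basis of
$\E_1$.

Every facet of $M_1C_1$ contains a facet of a tile and is therefore parallel
to a coordinate hyperplane. Hence $M_1$ is monomial and
$M_1C_1=\prod_i[-m_i/2,m_i/2]$, where $m_i$ is the modulus of the nonzero
entry in row $i$. Given $d\in\cD$ and $i$, consider a generic line through
$C_1+d$ parallel to the $i$-th axis. The tiles cut it in unit segments that
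tile $[-m_i/2,m_i/2]$. Thus $m_i\in\N$, and the $i$-th coordinate of $d$ is
the midpoint of one of these segments. So $\cD$ consists of centers of the
grid. It contains all of them, because $\#\cD=\prod_im_i$.
\end{proof}

\end{document}
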